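# On the Limit of Equilibrium Pricing as Convex Optimization in Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the mixed Fisher and Arrow-Debreu market with concave homogeneous utilities, in which every buyer holds some money and producers may spend their revenue on other goods along acyclic chains of at most $d$ goods. Chen, Ye and Zhang solved the case $d=1$ by convex optimization. For every $d\ge2$ we show: 1. If every utility has elasticity of substitution at least $(d-1)/(2d)$, then the equilibrium prices that enter the buyers' incomes form a convex set after taking square roots. Given value oracles for the utilities, an $\epsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$. 2. If any one utility function violating this bound is admitted, together with single-good utilities and sums of two Cobb-Douglas functions, then that set can be disconnected, and computing an $\epsilon$-equilibrium is PPAD-hard for a constant $\epsilon>0$.

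*Mathematics subject classification:* 90C25, 91B50, 68Q17

*Key words:* Convex optimization, Market equilibrium, Supply chain, Elasticity of substitution, PPAD-hardness

## 1. Introduction

The difficulty of computing a competitive equilibrium depends on where the buyers' money comes from. In a Fisher market the budgets are fixed, and the convex program of Eisenberg and Gale [9, 10] gives an equilibrium for all concave homogeneous utilities. In an Arrow-Debreu market the budgets are revenues, and they move with the prices. The same utilities are then intractable, since Leontief economies encode two-player games [5].

Chen, Ye and Zhang [1, Theorem 3.1] showed that the convex program survives in a mixed market, where consumers may retain money and producers want nothing but money. One application that they name is the supply chain. There, however, a producer spends revenue on the goods of other producers, who may do the same in turn. We call the largest number of goods in such a chain the *depth* of the market. The market of [1] has depth one.

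Without a restriction on who trades with whom, the complexity for constant elasticity (CES) utilities changes at elasticity $1/2$. Codenotti et al. [4] gave a convex program for elasticities in $[1/2,1)$; see Jain and Varadarajan [16] for nested CES functions. Chen, Paparas and Yannakakis [2] proved PPAD-hardness, at inverse polynomial accuracy, for each elasticity below $1/2$. They also proved it for every "non-monotone" family of utilities combined with linear ones. Duan and Mehlhorn [8] recorded the exact border between tractable and intractable utilities as an open problem. Fisher markets are also hard [3, 19], even at constant accuracy [7], but those results use non-homogeneous utilities.

This paper finds the exact border for homogeneous utilities at every finite depth. Put
$$\lambda_d=\frac{d-1}{2d},\qquad\text{so that}\qquad \lambda_1,\lambda_2,\lambda_3,\lambda_4,\ldots=0,\ \tfrac14,\ \tfrac13,\ \tfrac38,\ldots$$
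Call a utility *basic* if it is the amount of a single good or of money, or a sum of two Cobb-Douglas functions of disjoint sets of variables. For markets in which every buyer holds some money, we prove the following.

1. Suppose that the depth is at most $d$ and all utilities have elasticity of substitution at least $\lambda_d$, in the sense of Section 2.2. Then the equilibrium prices of the goods owned by buyers form a convex set after taking square roots. An $\epsilon$-equilibrium can be computed from value oracles in time polynomial in the input size and $\log(1/\epsilon)$ (Theorems 3.1 and 3.2).
2. Let $d\ge2$, and let $u$ be *any* homogeneous utility, smooth or not, that violates this bound. In markets of depth $d$ that use only copies of $u$ and basic utilities, the same set can be disconnected. Computing an $\epsilon$-equilibrium in them is PPAD-hard for a constant $\epsilon=\epsilon(u,d)>0$ (Theorems 4.1 and 4.2).

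Basic utilities satisfy the bound for every $d$. So, unless PPAD is solvable in polynomial time, not one homogeneous function can be added to the class in the first statement. At $d=1$ the bound is vacuous, which is the theorem of [1]. At $d=2$ it already excludes Leontief utilities. As $d$ grows it tends to the value $1/2$ of [2, 4]. The hardness proof uses the basic utilities, and we do not determine the threshold for markets made of plain CES functions alone.

Our algorithm feeds the revenues of a market with fixed budgets back as new budgets. This idea appears in Rutherford [17] and in Jain, Mahdian and Saberi [15]. We show that the resulting map is nonexpansive in a norm whose weights depend on position in the chain. For other conditions giving uniqueness see the survey [18], and for a contraction argument in CES economies see [20]. The lower bound follows [2] in turning one local defect of demand into a gadget, and it reduces from the Pure-Circuit problem of [6].

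We use the following notation. A *utility* is a continuous, concave, nondecreasing function $u:\mathbf R^k_+\to\mathbf R_+$ that is homogeneous of degree one and not identically zero. Its *unit cost* is
$$c(p)=\inf\{p^Tx:\ u(x)\ge1\}.$$
Thus $c$ is concave, $p^Tx\ge c(p)u(x)$, and the best utility affordable with a budget $b>0$ is $b/c(p)$. A *copy* of $u$ is a function $u(a_1x_{j_1},\ldots,a_kx_{j_k})$ of distinct goods, with rational $a_r>0$. Powers, logarithms and exponentials of vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector.

## 2. The Mixed Market with Supply Chains

There are goods $1,\ldots,n$, with one unit of each. Money has index $0$ and price $p_0=1$. Agent $i$ has an endowment $w_i=(w_{i0};\ldots;w_{in})\ge0$, where $\sum_iw_{ij}=1$ for $j\ge1$. The agent may retain money and may buy the goods in a set $D_i$. Its bundle $x_i\ge0$ vanishes outside $D_i\cup\{0\}$, and it has a utility $u_i$ on these coordinates, with unit cost $c_i$.

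Agent $i$ is a *buyer* if $D_i\ne\emptyset$. We assume throughout that every good lies in some $D_i$ and that $w_{i0}>0$ for every buyer.

### 2.1. Equilibrium and depth

Prices $p\ge0$ and bundles $x_i$ form an *$\epsilon$-equilibrium* if
$$
\begin{array}{ll}
p^Tx_i\le p^Tw_i,&\forall i,\\
c_i(p)\,u_i(x_i)\ge(1-\epsilon)\,p^Tw_i,&\forall i,\\
\left|\sum_ix_{ij}-1\right|\le\epsilon,&\forall j\ge1.
\end{array}\tag{2.1}
$$
The second line says that each bundle is optimal up to a factor $1-\epsilon$. An *equilibrium* is the case $\epsilon=0$. The money market then clears by summing the budgets.

Draw an arc from good $j$ to good $j'$ if some agent $i$ has $w_{ij}>0$ and $j'\in D_i$. We assume that this digraph is acyclic. The *height* $h(j)$ is the largest number of goods on a path starting at $j$, and the *depth* is $d=\max_jh(j)$. For a buyer let $h_i=\max_{j\in D_i}h(j)$. Then, for every good $j$,
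$$j\in D_i\ \Rightarrow\ h(j)\le h_i,\qquad\qquad w_{ij}>0\ \Rightarrow\ h(j)\ge h_i+1.\tag{2.2}$$
The goods owned, at least in part, by buyers form the set $J=\{j:h(j)\ge2\}$. The market of [1] is the case $J=\emptyset$.

### 2.2. Necessary and sufficient condition for an elasticity bound

Let $0\le\sigma<1$ and $\alpha=1-\sigma$. We say that $u$ has *elasticity at least $\sigma$* if
$$C_\alpha(q)=c(q^{1/\alpha})^\alpha$$
is concave for $q>0$. It is then concave for $q\ge0$, because $C_\alpha(q)=\lim_{t\downarrow0}C_\alpha(q+t\mathbf 1)$.

Every utility has elasticity at least $0$, and the condition weakens as $\sigma$ decreases. Indeed, if $C_\alpha$ is concave and $\alpha'>\alpha$, then $C_{\alpha'}(q)=C_\alpha(q^{\alpha/\alpha'})^{\alpha'/\alpha}$ is positive, quasi-concave and homogeneous of degree one, hence concave. Here are some examples.

- For a CES function of two or more goods with elasticity $\tau$, $C_\alpha$ is a multiple of a weighted power mean with exponent $(1-\tau)/\alpha$. It is concave exactly when $\tau\ge\sigma$.
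- By composition, a nested CES function has elasticity at least $\sigma$ if each of its nests does.
- In particular, the basic utilities have elasticity at least $\sigma$ for every $\sigma<1$.

For the local form of the condition, let $\varphi(y)=\log c(\exp y)$. Call $\bar y$ *regular* if, for a vector $s$ and a symmetric matrix $N$,
$$\varphi(\bar y+y)=\varphi(\bar y)+s^Ty+\tfrac12y^TNy+o(|y|^2).\tag{2.3}$$
Monotonicity and homogeneity give $s\ge0$, $s^T\mathbf 1=1$ and $N\mathbf 1=0$. The entries of $s$ are the expenditure shares.

**Lemma 2.1.** *A utility has elasticity at least $\sigma$ if and only if, at every regular point and for every vector $\pi$,*
$$\pi^TN\pi\le(1-\sigma)\Big(\sum_rs_r\pi_r^2-(s^T\pi)^2\Big).\tag{2.4}$$

*Proof.* The point $\bar y$ is regular exactly when $C_\alpha$ has a second-order expansion at $\bar q=\exp(\alpha\bar y)$. Along the line $q_r=\bar q_r(1+\alpha t\pi_r)$, (2.3) gives
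$$\frac{C_\alpha(q)}{C_\alpha(\bar q)}=1+\alpha t\,s^T\pi+\frac{\alpha t^2}{2}\Big(\pi^TN\pi-\alpha\sum_rs_r\pi_r^2+\alpha(s^T\pi)^2\Big)+o(t^2).$$
So (2.4) says that the pointwise Hessian of $C_\alpha$ at $\bar q$ is negative semidefinite. This proves necessity.

For sufficiency, write $C_\alpha(q)$ as the minimum of $(\sum_rx_rq_r^{1/\alpha})^\alpha$ over $u(x)\ge1$. When $q$ ranges over a closed ball in the open orthant, the minimizers $x$ lie in a compact set avoiding $0$. The corresponding functions of $q$ have uniformly bounded Hessians. Hence $C_\alpha$ is locally a concave function plus a quadratic.

By Alexandrov's theorem [11, Sections 6.3–6.4], such a function has a second-order expansion almost everywhere. Its distributional Hessian is the pointwise Hessian plus a negative semidefinite singular measure. Under (2.4) both parts are negative semidefinite, so $C_\alpha$ is concave. □

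For a smooth function of two goods, (2.4) says that the usual elasticity of substitution is at least $\sigma$. With more goods it bounds the elasticity in every direction of price change, in the spirit of [12].

## 3. Convex Optimization for the Markets at or above the Threshold

In this section, sums over $i$ run over the buyers and sums over $j$ run over the goods $1,\ldots,n$.

### 3.1. The market with fixed budgets

Replace the income of each buyer by a constant $b_i>0$, and call an equilibrium of the resulting market a *$b$-equilibrium*. For allocations with $\sum_ix_{ij}=1$ for all $j$, define
$$V_b(x)=\sum_i\Big(b_i\log\frac{u_i(x_i)}{b_i}+b_i-x_{i0}\Big),\qquad \Phi_b(p)=\sum_jp_j-\sum_ib_i\log c_i(p).$$
Up to a constant, $V_b$ is the objective of the convex program in [1]. By [1, Theorem 3.1], a $b$-equilibrium exists. (A good of price zero can be handed to any buyer with access to it.) With $r_i=c_i(p)u_i(x_i)/b_i$, we have
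$$\Phi_b(p)-V_b(x)=\sum_i\big(p^Tx_i-c_i(p)u_i(x_i)\big)+\sum_ib_i(r_i-1-\log r_i).\tag{3.1}$$
All terms on the right are nonnegative, and they all vanish exactly at the $b$-equilibria. So the $b$-equilibrium prices are the minimizers of the convex function $\Phi_b$.

Let $W=\sum_iw_{i0}$ and $R_j=(1+W)(n+1)^{d-h(j)}$.

**Lemma 3.1.** *If $0\le p_j\le R_j^2$ for all $j$ and $b_i=p^Tw_i$, then every $b$-equilibrium price vector satisfies the same bounds. Moreover, the market of Section 2 always has an equilibrium.*

*Proof.* By (2.2), the buyers of good $j$ own only goods of greater height. Their budgets total at most
$$W+\sum_{h(j')>h(j)}R_{j'}^2\le R_j^2,$$
which proves the first claim. The correspondence $p\mapsto\arg\min\Phi_b$ therefore maps the box into itself, with nonempty convex values. Its graph is closed, since the $c_i$ are upper semicontinuous and $b_i\ge w_{i0}>0$. Kakutani's theorem gives a fixed point, which is an equilibrium price vector. □

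The next lemma bounds the response of prices to budgets.

**Lemma 3.2.** *Let $u_i$ have elasticity at least $\tau_i$, and let $\sigma_j\in[0,\frac12]$ satisfy $\sigma_j\le\tau_i$ whenever $j\in D_i$. Let $p$ be a $b$-equilibrium price vector. Then, for every price vector $p'$,*
$$\sum_j\sigma_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2\le\Phi_b(p')-\Phi_b(p).\tag{3.2}$$
*If $p'$ is a $b'$-equilibrium price vector, then*
$$\sum_j\sigma_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2\le\sum_i\frac{\big(\sqrt{b_i}-\sqrt{b'_i}\big)^2}{4(1-\tau_i)}.\tag{3.3}$$

*Proof.* For $a,a'\ge0$ put
$$B_\sigma(a,a')=\frac{a^\sigma (a')^{1-\sigma}-a}{1-\sigma},\qquad B_0(a,a')=a'-a.$$
This is nonincreasing in $\sigma$. That is immediate for $a=0$, and for $a>0$ it follows from $B_\sigma(a,a')=a\int_1^{a'/a}t^{-\sigma}dt$.

Fix a buyer $i$ with equilibrium bundle $x_i$. Let $\alpha=1-\tau_i$ and $p(\theta)=((1-\theta)p^\alpha+\theta (p')^\alpha)^{1/\alpha}$ for $0\le\theta\le1$. The elasticity bound gives
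$$p(\theta)^Tx_i\ge u_i(x_i)\,c_i(p(\theta))\ge u_i(x_i)\big((1-\theta)c_i(p)^\alpha+\theta c_i(p')^\alpha\big)^{1/\alpha},$$
with equality at $\theta=0$. Compare the right derivatives at $0$. Money contributes nothing, since its price is fixed. With $m_i=c_i(p')/c_i(p)$ we obtain
$$\sum_jx_{ij}B_{\tau_i}(p_j,p'_j)\ge b_i\,\frac{m_i^{1-\tau_i}-1}{1-\tau_i}.$$
Replacing $\tau_i$ by $\sigma_j$ on the left can only increase it. Summing over the buyers and using market clearing,
$$\sum_jB_{\sigma_j}(p_j,p'_j)\ge\sum_ib_i\,\frac{m_i^{1-\tau_i}-1}{1-\tau_i}.\tag{3.4}$$

The right side of (3.4) is at least $\sum_ib_i\log m_i$. Hence
$$\Phi_b(p')-\Phi_b(p)\ge\sum_j\big(B_0(p_j,p_j')-B_{\sigma_j}(p_j,p_j')\big).$$
For $\sigma\le\frac12$, the arithmetic-geometric mean inequality gives $a^\sigma (a')^{1-\sigma}\le2\sigma\sqrt{aa'}+(1-2\sigma)a'$. Therefore $B_0(a,a')-B_\sigma(a,a')\ge\sigma(\sqrt a-\sqrt{a'})^2$, and (3.2) follows.

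For (3.3), add to (3.4) the same inequality with the two equilibria exchanged, which replaces $m_i$ by $1/m_i$. Since $b\mu+b'/\mu\ge2\sqrt{bb'}$ for $\mu>0$, we get
$$\sum_{j:\,\sigma_j>0}\frac{\big(p_j^{\sigma_j}-(p'_j)^{\sigma_j}\big)\big(p_j^{1-\sigma_j}-(p'_j)^{1-\sigma_j}\big)}{1-\sigma_j}\le\sum_i\frac{\big(\sqrt{b_i}-\sqrt{b'_i}\big)^2}{1-\tau_i}.$$
By the Cauchy-Schwarz inequality, the $j$th term on the left is
$$\sigma_j\int_{p'_j}^{p_j}t^{\sigma_j-1}dt\int_{p'_j}^{p_j}t^{-\sigma_j}dt\ \ge\ \sigma_j\Big(\int_{p'_j}^{p_j}t^{-1/2}dt\Big)^2=4\sigma_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2.$$
This proves (3.3). □

### 3.2. Convexity and computation of an equilibrium

We need only the following condition:
$$\text{every buyer } i \text{ has elasticity at least }\lambda_{h_i}.\tag{3.5}$$
It holds if all elasticities are at least $\lambda_d$, and it asks nothing of buyers with $h_i=1$. The numbers $\lambda_h$ enter through the recursion
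$$\lambda_1=0,\qquad\lambda_{h+1}=\frac1{4(1-\lambda_h)}.\tag{3.6}$$

Let $E$ be the set of vectors $(\sqrt{p_j})_{j\in J}$, where $p$ ranges over the equilibrium prices. We have

**Theorem 3.1.** *Under (3.5), the set $E$ is nonempty and convex. If all utilities have elasticity at least some $\sigma>\lambda_d$, the equilibrium price vector is unique.*

*Proof.* Give $\mathbf R^J$ the inner product $\langle q,q'\rangle=\sum_{j\in J}\lambda_{h(j)}q_jq'_j$, with norm $\|\cdot\|$. For $q\in\mathbf R^J_+$ define
$$b_i(q)=w_{i0}+\sum_{j\in J}w_{ij}q_j^2,\qquad T(q)=(\sqrt{p_j})_{j\in J},$$
where $p$ is a $b(q)$-equilibrium price vector. Apply Lemma 3.2 with $\sigma_j=\lambda_{h(j)}$ and $\tau_i=\lambda_{h_i}$. Taking $b'=b$ in (3.3) shows that $T(q)$ is well defined. Buyers own only goods in $J$, so the fixed points of $T$ are exactly the points of $E$. This set is nonempty by Lemma 3.1.

The Euclidean triangle inequality gives
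$$\Big(\sqrt{b_i(q)}-\sqrt{b_i(q')}\Big)^2\le\sum_{j\in J}w_{ij}(q_j-q'_j)^2.\tag{3.7}$$
By (3.3), (3.6), (3.7) and (2.2),
$$\|T(q)-T(q')\|^2\le\sum_i\lambda_{h_i+1}\sum_{j\in J}w_{ij}(q_j-q'_j)^2\le\|q-q'\|^2.$$
Taking $q'=q^*\in E$ and expanding the square, we obtain
$$\langle q-T(q),\,q-q^*\rangle\ge\tfrac12\|q-T(q)\|^2.\tag{3.8}$$
If $q$ is a convex combination of points of $E$, averaging (3.8) over them gives $T(q)=q$. Thus $E$ is convex.

For uniqueness, choose $0<\kappa<\min(\sigma,\frac12)-\lambda_d$, and take $\sigma_j=\lambda_{h(j)}+\kappa$ and $\tau_i=\lambda_{h_i}+\kappa$. The function $1/(4(1-t))$ has derivative less than one for $t<\frac12$. So $1/(4(1-\tau_i))<\sigma_j$ whenever buyer $i$ owns part of good $j$. Apply (3.3) and (3.7) to two equilibria. Each term $(\sqrt{p_j}-\sqrt{p_j'})^2$ then has a strictly larger coefficient on the left than on the right, so $p=p'$. □

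For computation, let the endowments be rational. Let each $u_i$ be given by an oracle that evaluates it at rational points to any requested precision. Let $L$ bound both the length of the data and the numbers $|\log u_i(\mathbf 1)|$. We use the ellipsoid method for nonexpansive maps (see [14]), and we include the error analysis because $T$ is available only approximately.

**Theorem 3.2.** *Under (3.5), an $\epsilon$-equilibrium can be computed in oracle time polynomial in $L$ and $\log(1/\epsilon)$.*

*Proof.* Let $Q=\prod_{j\in J}[0,R_j]$. By Lemma 3.1 and its proof, $T$ maps $Q$ into itself and has a fixed point $q^*\in Q$.

First, for rational $q\in Q$ and $b=b(q)$, both $\Phi_b$ and $V_b$ can be optimized to any additive error in polynomial time. To see this, restrict all variables to $[\zeta,1+\sum_ib_i]$ for a small $\zeta>0$. This changes the optimal values by at most $2^{\mathrm{poly}(L)}\zeta$: add $\zeta$ to each optimal price, or mix an optimal allocation with an equal split of the goods and one unit of money per buyer. On the restricted domains, monotonicity and homogeneity make $\log u_i$ and $\log c_i$ Lipschitz with constant $1/\zeta$ in the maximum norm. Also $1/c_i(p)=\max\{u_i(x):p^Tx\le1\}$ is the value of a bounded concave program. So the ellipsoid method for convex functions given by oracles applies [13, Chapter 4]. By (3.2), an $\eta^2$-minimizer of $\Phi_b$ determines $T(q)$ within $\eta$.

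Next, fix $0<\eta<1$. Let $\Delta\ge1$ bound the diameter of $Q$, and put $\xi=\eta^2/(8\Delta)$. Run the ellipsoid method in $\mathbf R^J$, skipping this step if $J=\emptyset$. A center outside $Q$ is cut off by a facet. At a center $q\in Q$, compute a rational vector $g$ within $\xi$ of $q-T(q)$, and stop if $\|g\|\le2\eta$. Otherwise $\|q-T(q)\|\ge\eta$. By (3.8), every $z\in Q$ within $\xi$ of $q^*$ then satisfies
$$\langle g,q-z\rangle\ge\tfrac12\eta^2-2\Delta\xi>0.$$
Thus $g$ gives a cut that keeps all such $z$, and these points include a cube of side $\xi/n$. By the volume argument [13, Chapter 3], the method stops in polynomial time, at a point with $\|q-T(q)\|\le3\eta$.

Finally, for $b=b(q)$ compute a price vector $p$ and an allocation $x$ that are both within $\eta^2$ of optimal. By (3.2), $(\sqrt{p_j})_{j\in J}$ is within $4\eta$ of $q$. Together with (3.1), this shows that the three numbers
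$$p^Tw_i,\qquad p^Tx_i,\qquad c_i(p)u_i(x_i)$$
are within $2^{\mathrm{poly}(L)}\eta$ of $b_i$. Recall that $b_i\ge w_{i0}\ge2^{-L}$. For a suitable $\eta=2^{-\mathrm{poly}(L)}\epsilon$, the last two numbers are therefore within a factor $1\pm\epsilon/2$ of the first. Multiply each buyer's bundle by $1-\epsilon/2$, and let the other agents retain their incomes. Then (2.1) holds. □

## 4. The Markets with One Utility Function below the Threshold

A small market of depth two shows what goes wrong. It has two goods and four agents:

- a consumer with money $45$ and utility $\min(x_1,x_0/44)$;
- the owner of good 1, with money $\frac12$ and utility $x_2$;
- the owner of good 2, who wants only money;
- a trader with money $\frac12$ and utility $10x_2+9\sqrt{x_0x_1}$.

The prices $(p_1,p_2)=(1,2)$ give an equilibrium in which the trader buys only good 2. The prices $(4,\frac92)$ give one in which the trader buys none of it. No equilibrium has $p_1=2$. At that price the consumer leaves some of good 1 unsold, while $p_2\le3$ makes the trader strictly prefer good 2.

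The reason is that, by leaving good 1, the trader reduces the income of its only competitor for good 2. Moving toward good 2 therefore makes that good relatively cheaper. We show that every utility below the threshold produces this effect.

### 4.1. A block of supply chains

Fix $d\ge2$ and a utility $u$ of $k$ variables that does not have elasticity at least $\lambda_d$. By Lemma 2.1 there are a regular point $\bar y$, with data $s,N$, and a vector $\pi$ violating (2.4). Subtracting a multiple of $\mathbf 1$ from $\pi$, we may assume that $s^T\pi=0$. Choose a rational $\kappa\in(0,1)$ so small that, with $P_r=s_r+\kappa$,
$$\pi^TN\pi>(1-\lambda_d)\sum_rP_r\pi_r^2.\tag{4.1}$$
Put $H=\mathrm{diag}(P)-N$. Lemma 2.1 with $\sigma=0$ gives $H\succeq\kappa I$.

Let $\delta>0$ be a small rational number and let $\epsilon=\delta^4$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. They are uniform over all markets constructed below and all their $\epsilon$-equilibria.

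A *block* has goods $(r,t)$ for $1\le r\le k$ and $1\le t\le d$. The goods $(r,1)$ are its *top* goods. Its agents are:

- a main consumer with money $1$ and utility $u(a_1x_{(1,1)},\ldots,a_kx_{(k,1)})$, where $a_r$ is rational and $|\log a_r-\log P_r+\bar y_r|\le\epsilon$;
- for each $r$, a consumer with money $\kappa$ and utility $x_{(r,1)}$;
- for each $r$ and $t<d$, the owner of $(r,t)$, with money $\delta^2$ and utility $x_{(r,t+1)}$;
- for each $r$, the owner of $(r,d)$, who wants only money.

Each agent has access to the goods that appear in its utility, so the block has depth $d$. For a vector $f$ indexed by the goods of the block, let $f_{\rm top}$ be its top part. Define a matrix $K$ by
$$(Kf)_{(r,t)}=(H^{-1}f_{\rm top})_r+\frac{f_{(r,2)}+\cdots+f_{(r,t)}}{P_r},\tag{4.2}$$
where the sum is empty for $t=1$. Write $P_{(r,t)}=P_r$, and put $y_j=\log(p_j/P_j)$ for each good $j$.

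**Lemma 4.1.** *Suppose that, in an $\epsilon$-equilibrium, agents outside the block spend the amounts $\delta f$ on its goods, where $f=O(1)$. Then all prices in the block are positive and $y=\delta Kf+o(\delta)$.*

*Proof.* Consider first the top goods, and omit the subscript. The consumers with money $\kappa$ force $p_r\ge\kappa/2$, and the total money spent forces $p_r\le3$. Take any $p'\in[\kappa/2,3]^k$, with $y'_r=\log(p'_r/P_r)$.

Let $\hat c$ be the unit cost of the main consumer and $x$ its purchases. By (2.1), $p^Tx\le1$ and $(p')^Tx\ge(1-\epsilon)\hat c(p')/\hat c(p)$. Also $\log\hat c(p)$ is within $\epsilon$ of $\varphi(\bar y+y)$, and likewise for $p'$. Using $t\ge1+\log t$,
$$(p'-p)^Tx\ge\varphi(\bar y+y')-\varphi(\bar y+y)-O(\epsilon).$$
All other agents together spend $m_r=\kappa+\delta f_r+O(\epsilon)$ on good $(r,1)$, and
$$(p'_r-p_r)\,m_r/p_r\ge m_r(y'_r-y_r).$$
Add these inequalities and use approximate clearing. With
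$$\Psi(y)=\sum_r(P_r\exp y_r-\kappa y_r)-\varphi(\bar y+y),$$
the result is
$$\Psi(y)-\delta f^Ty\le\Psi(y')-\delta f^Ty'+O(\epsilon).\tag{4.3}$$

By (2.3), $\Psi(y)=\Psi(0)+\frac12y^THy+o(|y|^2)$. As a function of $p$, $\Psi$ is strictly convex, so $y=0$ is its only minimizer. Hence $\Psi(y)-\Psi(0)$ is at least a positive constant times $|y|^2$ on our compact range. Taking $y'=0$ in (4.3) now gives $y=O(\delta)$. Taking $y'=\delta H^{-1}f$ then gives
$$\tfrac12(y-y')^TH(y-y')\le o(\delta^2).$$
This proves the claim for the top goods.

For $t\ge2$, the owner of $(r,t-1)$ spends between $1-\epsilon$ and $1$ times its income on $(r,t)$. Approximate clearing gives
$$p_{(r,t)}=p_{(r,t-1)}+\delta f_{(r,t)}+O(\delta^2).$$
The claim follows by induction on $t$. □

The threshold enters in the next lemma.

**Lemma 4.2.** *There is a rational vector $v^*$ with $v^*_{\rm top}\ne0$ and $(v^*)^TKv^*<0$.*

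*Proof.* Let $v_{\rm top}=H\pi\neq0$ and $v_{(r,t)}=-P_r\pi_r/d$ for $t\ge2$. By (4.2), $(Kv)_{(r,t)}=\pi_r(d-t+1)/d$. Since $\sum_{t=2}^d(d-t+1)/d^2=\lambda_d$,
$$v^TKv=\pi^TH\pi-\lambda_d\sum_rP_r\pi_r^2=(1-\lambda_d)\sum_rP_r\pi_r^2-\pi^TN\pi.$$
This is negative by (4.1). Take for $v^*$ a rational vector close to $v$. □

### 4.2. Traders and disconnected equilibria

Consider a market of several disjoint blocks, and now let $K$ denote the corresponding block diagonal matrix. We add *traders*, who own only money.

A trader is specified by a nonzero rational vector $v$ on the goods and a real *offset* $\theta$. Extend $v$ to money by $v_0=-\sum_{j\ge1}v_j$. Let $v^+$ and $v^-$ be its positive and negative parts. They have the same sum $M>0$. The trader has money $\delta M$, access to the goods in the support of $v$, and the basic utility
$$F^+(x)+\rho F^-(x),\qquad F^\pm(x)=\prod_{j:\,v_j^\pm>0}\big(Mx_j/v_j^\pm\big)^{v_j^\pm/M}.$$
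Here $\rho>0$ is rational and satisfies $|M\log\rho+\sum_{j\ge1}v_j\log P_j-\delta\theta|\le\delta^2$. The two summands have unit costs
$$c^+=\prod_jp_j^{v_j^+/M},\qquad c^-=\rho^{-1}\prod_jp_j^{v_j^-/M},$$
and the trader's unit cost is $\min(c^+,c^-)$. Let $z\in[0,1]$ be the fraction of its money that goes to the support of $v^+$, and put
$$G=\frac M\delta\log\frac{c^+}{c^-}.$$

In our markets at most two traders use each block. Up to the names of the blocks, the pairs $(v,\theta)$ come from a finite list that does not depend on $\delta$. In products with $K$, the money coordinate is omitted.

**Lemma 4.3.** *In every $\epsilon$-equilibrium, each trader $i$ satisfies*
$$G_i=\sum_l(v_i^TKv_l)\,z_l+v_i^TK\sum_lv_l^-+\theta_i+o(1),\tag{4.4}$$
*where $l$ runs over the traders. If $G_i\ge\frac1{10}$ then $z_i=o(1)$, and if $G_i\le-\frac1{10}$ then $z_i=1-o(1)$.*

*Proof.* The traders in a block have $O(\delta)$ money, so Lemma 4.1 applies and all prices are positive. Fix a trader and omit its index.

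For $v_j\ne0$ put $t_j=p_jx_j/(\delta|v_j|)$. Let $z^\pm$ and $\hat z^\pm$ be the arithmetic and geometric means of the $t_j$ with weights $v_j^\pm/M$. Then $z^+=z$ and $\hat z^\pm\le z^\pm$. With $c=\min(c^+,c^-)$, conditions (2.1) give
$$z^++z^-\le1,\qquad\frac c{c^+}\hat z^++\frac c{c^-}\hat z^-\ge1-\epsilon.$$
Therefore
$$z^++z^-\ge1-\epsilon,\qquad z^\pm-\hat z^\pm\le\epsilon,\qquad z^\pm(1-c/c^\pm)\le\epsilon.\tag{4.5}$$
If $G\ge\frac1{10}$, then $1-c/c^+$ is at least a positive constant times $\delta$, so $z^+=O(\delta^3)$. If $G\le-\frac1{10}$, then likewise $z^-=O(\delta^3)$, and so $z^+=1-O(\delta^3)$. This proves the last assertion.

A geometric mean of the $t_j$ is at most the square of the corresponding mean of the $\sqrt{t_j}$. So (4.5) bounds by $\epsilon$ the weighted variance of the $\sqrt{t_j}$ on each support. The weights come from a finite list, hence $t_j=z^\pm+O(\delta^2)$ on the support of $v^\pm$. The trader thus spends $\delta(v^-_j+zv_j+O(\delta^2))$ on good $j$.

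By Lemma 4.1, coordinate by coordinate,
$$y=\delta K\sum_l(v_l^-+z_lv_l)+o(\delta).$$
The choice of $\rho_i$ gives $G_i=v_i^Ty/\delta+\theta_i+O(\delta)$, and (4.4) follows. □

One block and one trader already destroy convexity.

**Theorem 4.1.** *Let $d\ge2$, and let $u$ be a utility that does not have elasticity at least $\lambda_d$. There is a market of depth $d$, with one copy of $u$ and otherwise basic utilities, whose set $E$ is disconnected.*

*Proof.* Take one block and one trader with vector $v^*$. Put $\Gamma=-(v^*)^TKv^*>0$, and choose the offset so that (4.4) reads
$$G=\Gamma(\tfrac12-z)+o(1).$$
In an equilibrium the trader uses both summands only if $G=0$. So $z=0$, $z=1$, or $z=\frac12+o(1)$.

Both $z=1$ and $z=0$ occur. Replace the trader's utility by $F^+$ alone, and take an equilibrium of this market, which exists by Lemma 3.1. The trader spends exactly $\delta(v^*)^+$, so Lemma 4.1 gives $G=-\Gamma/2+o(1)<0$ at these prices. Its bundle is therefore also optimal for the original utility. The same argument with $F^-$ gives $z=0$.

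In every equilibrium,
$$y_{\rm top}/\delta=H^{-1}(v^*)^-_{\rm top}+zH^{-1}v^*_{\rm top}+o(1),$$
and $H^{-1}v^*_{\rm top}\ne0$. For small $\delta$, these vectors lie in three disjoint closed balls and meet at least two of them. The top goods belong to $J$, so $E$ is disconnected. □

### 4.3. Hardness of computing an equilibrium

We use the following problem, which Deligkas, Fearnley, Hollender and Melissourgos [6] proved PPAD-complete. An instance of Pure-Circuit consists of nodes and gates, and the nodes of each gate are distinct. Each node is an output of exactly one gate and an input of at most one. The task is to give each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to these rules:

- NOT: if the input is pure, the output has the opposite value.
- NOR: the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- PURIFY: at least one of the two outputs is pure, and if the input is pure then both outputs equal it.

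We first put the problem in linear form. To each node $i$ assign an affine function $g_i(z)=\sum_lA_{il}z_l+\gamma_i$, determined by the gate of which it is an output:
$$
\begin{array}{ll}
\text{NOT with input } l:& g_i=z_l-\frac12,\\
\text{NOR with inputs } l,l':& g_i=z_l+z_{l'}-\frac12,\\
\text{PURIFY with input } l \text{ and outputs } i,i':& g_i=\frac3{10}-z_l,\quad g_{i'}=\frac7{10}-z_l.
\end{array}
$$
The matrix $A$ has entries $0,\pm1$, zero diagonal, and at most two nonzero entries in each row and column. Suppose that numbers $z_i\in[0,1]$ satisfy
$$g_i(z)\ge\tfrac15\ \Rightarrow\ z_i\le\tfrac1{10},\qquad\quad g_i(z)\le-\tfrac15\ \Rightarrow\ z_i\ge\tfrac9{10}.\tag{4.6}$$
Read $z_i\le\frac1{10}$ as $0$, read $z_i\ge\frac9{10}$ as $1$, and read anything else as $\bot$. The rules for pure inputs then follow by substitution. At a PURIFY gate, $z_l\ge\frac12$ makes $i$ pure and $z_l\le\frac12$ makes $i'$ pure. So (4.6) yields a solution. We have

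**Theorem 4.2.** *Let $d\ge2$, and let $u$ be a utility that does not have elasticity at least $\lambda_d$. There is a constant $\epsilon=\epsilon(u,d)>0$ such that computing an $\epsilon$-equilibrium is PPAD-hard for markets of depth $d$ whose utilities are copies of $u$ or basic. This holds even if each good has one owner and at most three buyers, and each agent has access to a bounded number of goods.*

*Proof.* For each node $i$ create a trader $i$ and a *private* block. For each pair with $A_{il}\ne0$ create a *link* block from $l$ to $i$.

In a block, write $j=(1,1)$ and $j'=(1,d)$. By (4.2),
$$K_{jj}=K_{j'j}=(H^{-1})_{11}>0,\qquad K_{jj'}=0,\qquad K_{j'j'}=1/P_1.$$
Fix a rational $\beta>0$ with $|\beta K_{j'j}-1|\le\frac1{100}$. In the link block from $l$ to $i$, give $v_l$ the entry $\beta$ at $j$, and give $v_i$ the entry $A_{il}$ at $j'$. In its private block, let $v_i$ equal $\mu_iv^*$, with $\mu_i$ chosen below. All other entries on goods are zero. Since $K_{jj'}=0$, each link acts in one direction only, and
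$$v_i^TKv_l=\beta K_{j'j}A_{il}\qquad(l\ne i).$$

If $n_i^{\rm in}$ links enter $i$ and $n_i^{\rm out}$ links leave it, then
$$v_i^TKv_i=n_i^{\rm in}K_{j'j'}+n_i^{\rm out}\beta^2K_{jj}+\mu_i^2\,(v^*)^TKv^*.$$
By Lemma 4.2 we can choose a rational $\mu_i>0$, depending only on $n_i^{\rm in}$ and $n_i^{\rm out}$, such that $|v_i^TKv_i|\le\frac1{100}$. The private block thus cancels the trader's effect on its own costs. Finally, set
$$\theta_i=\gamma_i-v_i^TK\sum_lv_l^-.$$

The degrees are bounded, so the pairs $(v_i,\theta_i)$ come from a finite list that depends neither on the instance nor on $\delta$. By (4.4), every $\epsilon$-equilibrium satisfies
$$|G_i-g_i(z)|\le\tfrac3{100}+o(1).$$
Fix $\delta$, depending only on $u$ and $d$, so that this error and the errors in the last assertion of Lemma 4.3 are at most $\frac1{10}$. Then $g_i(z)\ge\frac15$ gives $G_i\ge\frac1{10}$ and hence $z_i\le\frac1{10}$. The other half of (4.6) follows in the same way.

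With $\delta$ fixed, all the data of the market come from a finite set of rationals, so the construction takes polynomial time. Traders own no goods, so the depth is $d$. Each good has at most two buyers within its block and at most one trader among its buyers, and each trader uses at most five blocks. The market has an equilibrium by Lemma 3.1. The numbers $z_i$ are read directly from any rational $\epsilon$-equilibrium, where $\epsilon=\delta^4$. □

In these markets, only buyers with $h_i=d$ have a utility that is not basic. So each bound $\lambda_h$ with $h\ge2$ in (3.5) is sharp by itself. Combining the two sections, we obtain

**Corollary 4.1.** *Let $d\ge2$, and let $\mathcal U$ be a family of homogeneous utilities that contains the basic ones and is closed under taking copies. Consider the markets of Section 2 with depth at most $d$ and utilities in $\mathcal U$.*

*If every member of $\mathcal U$ has elasticity at least $(d-1)/(2d)$, then $E$ is always convex, and an $\epsilon$-equilibrium can be computed in oracle time polynomial in $L$ and $\log(1/\epsilon)$. Otherwise $E$ can be disconnected, and computing an $\epsilon$-equilibrium is PPAD-hard for some constant $\epsilon>0$.*
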